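# A Speed Limit for Source Shot Noise Mitigation in Particle Beam Metrology with Linear Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-resolved measurement mitigates source shot noise in particle beam metrology when detector pulses can be separated, which requires a very small beam current. We study what remains of this gain at larger currents. We assume a Poisson beam, Poisson–Poisson–Gaussian pulse heights with nonzero single-electron variance, and an arbitrary linear detector with additive Gaussian noise. For any preset beam schedule, time resolution adds at most $C(D+1)$ to the Fisher information and to the error exponent of charge integration. Here $D$ is the detector's effective number of degrees of freedom, and $C$ does not depend on the dose, detector, or noise level. For causal noisy detectors, the error exponent bound survives feedback control of a bounded current, up to logarithms. When the pile-up is large compared with the logarithm of the signal-to-noise ratio, we identify the leading term of the Fisher information, uniformly in the number of samples. For Gaussian pulses with periodic boundary conditions, this gives exact high-current Cramér–Rao asymptotics. With a calibrated instrument, each degree of freedom is worth an explicit number of extra ions. With a completely unknown single-electron response, the information rate about the yield decays faster than every power of the current.

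## I. Introduction

A scanning electron or helium ion microscope measures the *secondary electron (SE) yield* $\eta$, the mean number of SEs detected per incident particle. The number of incident particles is random, and this *source shot noise* raises the dose needed for a given accuracy. Time-resolved (TR) measurement was proposed as a remedy in [2], [3]. Agarwal, Peng, and Goyal [1] extended the analysis to feature detection and to noisy pulse heights. They found that observing the individual pulses can multiply both the Fisher information (FI) and the error exponent by large factors.

Real pulses overlap. The experiment in [4] reduced the dose by up to a factor of three, but it ran at the lowest stable current of the instrument, 0.11 pA. Both [1] and [4] handle overlap with a correction factor, and [4] anticipates that a closer study of overlapping pulses will give better estimators at higher currents.

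In this paper, we ask how much *any* processing of the detector output can recover. The likelihood is a mixture over all arrival patterns, and a Gaussian approximation does not settle the question. The number of dependent samples grows with the dwell time, and at a high signal-to-noise ratio (SNR) their fine structure could be informative. Indeed, if every SE gave exactly the same voltage, one noiseless linear measurement could retain nearly the whole TR gain (Section IV). We show that the variability of the single-SE response in the model of [1] rules this out. The gain is then limited by the number of degrees of freedom of the detector, however many ions arrive.

The closest earlier results concern one sum, or independent sums over disjoint intervals. These include the high-dose FI limit in [3], the bounds for joint estimation of yield and current in [5], and the analyses of coarsely sampled compound Poisson processes by Duval and Hoffmann [6] and Duval [7]. Chung [8] gives the leading FI of a single sum and notes that its correction involves the third cumulant. Edgeworth expansions of FI for scalar sums are developed in [9], and an entropic central limit theorem for high-dimensional linear images is given in [10]. Estimating a rate from the moments of a piled-up waveform is the classical Campbell technique [11]. Information bounds for dead-time detectors, a different observation model, appear in [12]. To our knowledge, no earlier bound covers all linear detectors, and the FI of a heavily overlapped waveform has not been determined uniformly in its length.

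### A. Contributions

All results assume the model of Section II, with nonzero single-SE variance.

- *Detection at any current.* For every linear detector and preset beam schedule, the error exponent exceeds that of charge integration by at most $C(D+1)$ (Theorem 1).
- *Detection with feedback.* For a causal noisy detector and a bounded current, the same bound holds under feedback, up to logarithms (Theorem 2).
- *Estimation at any current.* For preset schedules, the excess FI is also at most $C(D+1)$ (Theorem 3). Keeping a fixed fraction of the TR gain therefore requires a number of degrees of freedom proportional to the dose.
- *Estimation under heavy pile-up.* When the pile-up exceeds a constant times the log-SNR, the score is an explicit polynomial statistic plus a controlled error (Theorem 4).
- *The cost of calibration.* For Gaussian pulses with periodic boundary conditions, we find exact high-current Cramér–Rao bounds for several sets of unknown instrument parameters (Corollary 6).

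### B. Outline

Section II gives the model and two lemmas. Section III treats detection, and Section IV treats estimation at arbitrary currents. Section V analyzes heavy pile-up, and Section VI applies that analysis to Gaussian pulses. Section VII concludes.

## II. Abstract Model with a Linear Detector

We call the incident particles ions. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Constants $C$ may change from line to line. They depend only on the pulse height laws, the parameter direction $s$, and the order $p$ introduced below.

### A. Detection Events

Ions arrive on $[0,T]$ as a Poisson process with rate $\Lambda(t)$. Write $d\Lambda=\Lambda(t)\,dt$, so that the dose is $\lambda=\int d\Lambda<\infty$. The schedule $\Lambda$ is deterministic except in Section III-C.

Pulse heights follow the Poisson–Poisson–Gaussian (PPG) model of [1, Sec. VI]. An ion produces $j$ SEs with probability $p_j=e^{-\eta}\eta^j/j!$. For $j\ge1$, the pulse height then has the $\mathcal N(jc_1,jc_2)$ density $\phi_j$. We assume $\eta,c_1,c_2>0$. The detection events $(T_i,U_i)$ form a Poisson process $N$ with intensity

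$$d\nu=g(u)\,du\,d\Lambda,\qquad g=\sum_{j\ge1}p_j\phi_j .$$

A miscalibrated beam current multiplies $g$ by a constant, and we include these multiples in the model. Put $m_q=\int u^qg(u)\,du$.

An ideal TR measurement observes $N$. Charge integration observes $V=\sum_iU_i$.

We use the Mecke formula [13, Thm. 4.4]: for nonnegative or integrable $\Phi$,

$$\mathbb E\sum\nolimits^{\ne}\Phi(x_1,\dots,x_r,N)=\int\mathbb E\,\Phi(x_1,\dots,x_r,N\cup\{x_1,\dots,x_r\})\,d\nu^r ,\tag{1}$$

where the sum is over $r$-tuples of distinct events.

### B. Linear Measurement Model

A *linear detector* is any bounded measurable map $a:[0,T]\to\mathbb R^K$. Its output is

$$Y=\sum_iU_i\,a(T_i)+\sigma Z,\qquad Z\sim\mathcal N(0,I_K),$$

with $Z$ independent of $N$, and with $a$ and $\sigma$ known. Sampling pulses of shape $h$ at times $t_l$ corresponds to $a_l(t)=h(t_l-t)$. Gated integrators and filter banks are also included. Upper bounds on the information in $Y$ apply to all later processing, such as quantization, pulse counting, or deconvolution.

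Define the covariance, the *effective number of degrees of freedom*, and the *peak SNR* by

$$\Sigma=\sigma^2I+m_2\int aa^\top d\Lambda,\qquad D=K-\sigma^2\operatorname{tr}\Sigma^{-1},\qquad \rho=\|\Sigma\|_{\rm op}/\sigma^2 .$$

An eigenmode with SNR $x$ contributes $x/(1+x)$ to $D$. Thus $D\le K$ at every dose. For $\sigma=0$, we define $D$ by its limit, the rank of $\Sigma$.

For a general noise covariance $\Omega_0\succ0$, replace $\sigma^2I$ by $\Omega_0$ in $\Sigma$ and set $D=K-\operatorname{tr}(\Omega_0\Sigma^{-1})$. Appending one coordinate with independent noise raises $D$ by at most 1. This is because a principal block of the inverse of a positive definite matrix dominates the inverse of that block.

### C. Fisher Information

Consider a one-parameter change of the model, and let $s$ be the derivative of $\log g$. We call $s$ a *direction*. The score of $N$ and the FI in $Y$ are

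$$S=\int s\,d(N-\nu),\qquad \mathcal I_Y=\|\mathbb E[S\mid Y]\|^2 .$$

The derivative of $m_q$ is $\dot m_q=\int u^qs\,g\,du$. We consider all directions satisfying

$$|s(u)|\,g(u)\le C\sum_{j\ge1}p_j\,(j+|u|)^2\phi_j(u).\tag{2}$$

These include changes of $\eta$, $c_1$, $c_2$, and the current, the direction $s(u)=u$, and their linear combinations.

A *test function* is smooth and compactly supported. By density, $\|\mathbb E[S\mid Y]\|$ is the supremum of $\mathbb E[f(Y)S]$ over test functions with $\|f(Y)\|\le1$. By (1),

$$\mathbb E[f(Y)S]=\iint s(u)g(u)\,\mathbb E\big[f(Y+ua(t))-f(Y)\big]\,du\,d\Lambda .\tag{3}$$

This identity also holds for polynomials $f$.

We expand (3) using a form of higher-order Stein kernel (compare [14]). For $q\ge1$ and $u>0$, let

$$\kappa_q(u)=\int_u^\infty\frac{(x-u)^{q-1}}{(q-1)!}\,s(x)g(x)\,dx .$$

For $u<0$, replace $\int_u^\infty$ by $-\int_{-\infty}^u$. Taylor's formula gives, for smooth $\Phi$ with bounded derivatives,

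$$\int\big(\Phi(u)-\Phi(0)\big)s\,g\,du=\sum_{j=1}^{q-1}\frac{\dot m_j}{j!}\Phi^{(j)}(0)+\int\kappa_q\,\Phi^{(q)}\,du .\tag{4}$$

**Lemma 1.** *Under (2), $\int\kappa_q^2/g<\infty$ for every $q\ge1$.*

*Proof.* We have $|\kappa_q|\le C\sum_jp_j\tau_j$, where $\tau_j(u)$ is the integral of $(j+|x|)^{q+1}\phi_j(x)$ over the half-line from $u$ away from the origin.

If $u\notin[0,jc_1]$, then $\phi_j(x)\le\phi_j(u)e^{-(x-u)^2/(2jc_2)}$ on that half-line. Hence $\tau_j(u)\le C(j+|u|)^{q+2}\phi_j(u)$. If $u\in[0,jc_1]$, then $\tau_j(u)\le Cj^{q+1}$ and $\phi_j(u)\ge\phi_j(0)\ge e^{-Cj}$.

Thus $\int\tau_j^2/\phi_j\le e^{Cj}$. By Cauchy–Schwarz, $\int\kappa_q^2/g\le C\sum_jp_je^{Cj}<\infty$. ∎

### D. Gaussian Events

Our main device is to let some of the pulses act as noise that hides the others. Choose $\alpha>0$ and a Gaussian density $\phi$, with variance $\gamma$, such that $g\ge2\alpha\phi$. Split $N$ into two independent processes:

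- the *Gaussian events*, with height intensity $\alpha\phi$;
- the *remaining events* $N^\circ$, with height intensity $g^\circ=g-\alpha\phi\ge g/2$ and intensity measure $\nu^\circ$.

Such splittings are standard in limit theorems for densities [15].

Given $N^\circ$ and the times $T_j$ of the Gaussian events, $Y$ is Gaussian with covariance

$$G=\Omega_0+\gamma\sum_ja(T_j)a(T_j)^\top .$$

Put $Q(t,t')=\gamma\,a(t)^\top G^{-1}a(t')$. Call a time $t$ *good* if $Q(t,t)\le1$, and *bad* otherwise. The first bound below is a Poisson form of the leave-one-out leverage argument in [16].

**Lemma 2.** *For every $\Omega_0\succ0$,*

$$\mathbb E\int\min\{1,Q(t,t)\}\,d\Lambda\le\frac{2D}{\alpha},\qquad \mathbb E\iint_{t,t'\ \rm good}Q(t,t')^2\,d\Lambda\,d\Lambda\le\frac{16D}{\alpha^2}.$$

*Proof.* The matrix $\Pi=(Q(T_i,T_j))$, indexed by the Gaussian events, has eigenvalues in $[0,1]$ and trace $K-\operatorname{tr}(\Omega_0G^{-1})$. Since $\alpha\gamma\le m_2$, we have $\mathbb EG\preceq\Sigma$. Convexity of matrix inversion gives

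$$\mathbb E\operatorname{tr}\Pi^2\le\mathbb E\operatorname{tr}\Pi\le D .$$

Suppose Gaussian events are added at one or two given times. By the Woodbury identity, the block $Q$ for those times becomes $Q(I+Q)^{-1}$.

For one time, this equals $Q/(1+Q)\ge\frac12\min\{1,Q\}$. For two good times, the off-diagonal entry is $Q(t,t')/\det(I+Q)$, and the determinant is at most 4. Apply (1) to $\sum_i\Pi_{ii}$ and to $\sum_{i\ne j}\Pi_{ij}^2$. ∎

## III. Feature Detection at Any Beam Current

### A. Testing Two Hypotheses

Let the hypotheses $P_0$ and $P_1$ have PPG intensities $g_0$ and $g_1$. They may differ in yield, response, or current. Write $D_{\rm KL}(X)$ for the Kullback–Leibler divergence (KLD) from the law of $X$ under $P_0$ to its law under $P_1$. As in [1, Sec. III], this is the missed detection exponent over repeated experiments at a fixed false alarm rate. We evaluate $m_2$, $D$, and $\rho$ under $P_0$.

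Define

$$\mathcal E=\max_{z\in\mathbb R}\Big\{z\int u\,g_0\,du-\int(e^{zu}-1)\,g_1\,du\Big\}.$$

Because $g_1$ is positive on both half-lines, there is a unique maximizer $z$. The tilted intensity $g_z=e^{zu}g_1$ satisfies

$$\int u\,g_z\,du=\int u\,g_0\,du.\tag{5}$$

### B. KLD with a Preset Beam Schedule

**Theorem 1.** *For every deterministic schedule, every linear detector, and every $\sigma\ge0$,*

$$\lambda\mathcal E\le D_{\rm KL}(V)\le D_{\rm KL}(Y,V)\le\lambda\mathcal E+C(D+1),$$

*where $C$ depends only on $g_0$ and $g_1$.*

*Proof.* Let $P_z$ be the model with intensity $g_z$. The likelihood ratio

$$\frac{dP_z}{dP_1}=\exp\Big(zV-\lambda\int(e^{zu}-1)g_1\,du\Big)$$

is a function of $V$. For $X=V$ and for $X=(Y,V)$, it follows that

$$D_{\rm KL}(X)=\lambda\mathcal E+D_{\rm KL}(P_0^X\,\|\,P_z^X).\tag{6}$$

This proves the first inequality, and the second is data processing.

For the third, we show that the last term of (6) is at most $CD$ whenever $X$ is the output of a linear detector with noise covariance $\Omega_0\succ0$. This suffices: add a small independent noise to $(Y,V)$, which then has at most $D+1$ degrees of freedom, and remove it using lower semicontinuity of KLD.

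Choose $\alpha$ and $\phi$ with $2\alpha\phi\le\min\{g_0,g_z\}$. A centered Gaussian with small enough variance will do. The constant

$$d_*=\int\Big(g_0^\circ\log\frac{g_0^\circ}{g_z^\circ}-g_0^\circ+g_z^\circ\Big)du$$

is finite, because $g_0$ is bounded with finite second moment and $g_z^\circ\ge\alpha\phi$. Under either $P_0$ or $P_z$, generate and reveal the following record:

1. the times of the Gaussian events;
2. the remaining events at bad times;
3. two independent Poisson streams on the good times, with height intensities $g_0^\circ$ and $g_z^\circ$;
4. the output $X$, where only the stream that matches the true law is fed to the detector.

The output has the correct law in each case. Items 1 and 3 have the same law under $P_0$ and $P_z$. Item 2 contributes $d_*\,\mathbb E\int_{\rm bad}d\Lambda$ to the KLD.

Given items 1–3, $X$ is Gaussian with covariance $G$ under both laws. The two means differ by

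$$\Delta=\sum_{\text{stream }0}U_ia(T_i)-\sum_{\text{stream }z}U_ia(T_i).$$

By (5), $\Delta$ has mean zero given item 1. Therefore

$$\begin{aligned}D_{\rm KL}(P_0^X\|P_z^X)&\overset{(a)}\le d_*\,\mathbb E\int_{\rm bad}d\Lambda+\tfrac12\mathbb E[\Delta^\top G^{-1}\Delta]\\&\overset{(b)}=d_*\,\mathbb E\int_{\rm bad}d\Lambda+\frac{\int u^2(g_0^\circ+g_z^\circ)\,du}{2\gamma}\,\mathbb E\int_{\rm good}Q(t,t)\,d\Lambda\overset{(c)}\le CD,\end{aligned}$$

where (a) uses data processing and the chain rule, (b) the variance of a Poisson sum, and (c) Lemma 2. ∎

The order $D$ cannot be improved. Take $K$ noiseless integrators over intervals of equal dose, so that $D=K$. The last term of (6) is then $K$ times a scalar KLD. If $\int u^2g_0\ne\int u^2g_z$, the central limit theorem and lower semicontinuity keep that KLD bounded away from zero as the dose per interval grows.

If a change of yield is masked by a change of current, then $\mathcal E=0$. The ideal TR exponent is still proportional to $\lambda$. With $K$ linear measurements, the exponent is at most $C(K+1)$ at every dose.

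### C. KLD with Feedback

One might try to avoid pile-up by blanking or modulating the beam in response to the output. Let $Y_l$ be acquired at time $t_l$, where $0=t_0\le t_1\le\dots\le t_K$ and $t_K\ge T$. Call the detector *causal* if $a_l(t)=0$ for $t>t_l$. A *feedback rule* sets $\Lambda(t)\in[0,\Lambda_{\max}]$ on $(t_{l-1},t_l]\cap[0,T]$ as a measurable function of $(t,Y_1,\dots,Y_{l-1})$. The dose is now random.

**Theorem 2.** *For every causal linear detector with $\sigma>0$ and every feedback rule,*

$$D_{\rm KL}(Y)\le\mathcal E\,\mathbb E_0[\lambda]+C\big[D\log(e\rho)+\log(1+\Lambda_{\max}T)\big].$$

*Here $D$ and $\rho$ are evaluated at the constant rate $\Lambda_{\max}$, and $C$ depends only on $g_0$ and $g_1$.*

*Proof.* Append a last sample $V'=V+\xi$ with independent $\xi\sim\mathcal N(0,m_2)$. Then $a(t)$ gains a last coordinate equal to 1, and $\Omega_0=\operatorname{diag}(\sigma^2I,m_2)$. Let $P_z$ use the same feedback rule, the intensity $g_z$, and a noise $\xi$ with mean $zm_2$. Then

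$$\frac{dP_z}{dP_1}=\exp\Big(zV'-\tfrac12z^2m_2-\lambda\int(e^{zu}-1)g_1\,du\Big).$$

Since $\lambda$ is a function of $Y$, this ratio is a function of $X=(Y,V')$. Hence

$$D_{\rm KL}(Y)\le\mathcal E\,\mathbb E_0[\lambda]-\tfrac12z^2m_2+D_{\rm KL}(P_0^X\|P_z^X).\tag{7}$$

Use the record from the preceding proof, with a causal definition of good times. Let $G_t$ be $G$ computed from the Gaussian events up to time $t$. Put $Q_t=\gamma\,a(t)^\top G_{t-}^{-1}a(t)$, and call $t$ good if $Q_t\le1$. Let $\Delta_t$ be the difference of the two streams up to time $t$, started from $\Delta_0=(0,\dots,0,-zm_2)$.

Apply the chain rule in time order, alternating between the events in $(t_{l-1},t_l]$ and the sample $X_l$. The events contribute $d_*\,\mathbb E_0\int_{\rm bad}d\Lambda$ in total.

The rates depend on the unrevealed Gaussian variables only through past samples. So the conditional law of $X_l$ is given by ordinary Gaussian conditioning with the revealed events held fixed. Write $G_T=LL^\top$ with $L$ lower triangular. By causality, the leading $l\times l$ block of $G_T$ and the first $l$ entries of $\Delta_T$ are known when $X_l$ is acquired. The two conditional laws of $X_l$ have equal variance, and their means differ by $(L^{-1}\Delta_T)_l$ standard deviations. Thus

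$$D_{\rm KL}(P_0^X\|P_z^X)\le d_*\,\mathbb E_0\int_{\rm bad}d\Lambda+\tfrac12\mathbb E_0[\Delta_T^\top G_T^{-1}\Delta_T].$$

We finish with a potential argument from stochastic regression [17]. The process $\Delta_t^\top G_t^{-1}\Delta_t$ starts at $z^2m_2$ and does not increase at Gaussian events. Its jumps at stream events have compensator

$$\gamma^{-1}\Big(\int u^2(g_0^\circ+g_z^\circ)\,du\Big)Q_t\,\mathbf 1\{Q_t\le1\}\,d\Lambda ,$$

since the terms linear in $u$ cancel by (5). Consequently,

$$D_{\rm KL}(P_0^X\|P_z^X)\le\tfrac12z^2m_2+C\,\mathbb E_0\int\min\{1,Q_t\}\,d\Lambda .\tag{8}$$

The process $\log\det G_t$ jumps by $\log(1+Q_t)\ge\frac12\min\{1,Q_t\}$ at rate $\alpha\Lambda(t)$. Let $x_1,\dots,x_K$ be the SNRs of the eigenmodes of $Y$ at rate $\Lambda_{\max}$. Then

$$\frac\alpha2\,\mathbb E_0\int\min\{1,Q_t\}\,d\Lambda\le\log\frac{\det\mathbb E_0G_T}{\det\Omega_0}\le\sum_{l=1}^K\log(1+x_l)+\log(1+\Lambda_{\max}T).$$

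The first step uses Jensen's inequality. The second uses $\mathbb E_0G_T\preceq\Omega_0+m_2\Lambda_{\max}\int aa^\top dt$ and Fischer's determinant inequality. Finally, $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$, so the sum is at most $D\log(e\rho)$. Combine this with (7) and (8). ∎

## IV. SE Yield Estimation at Any Beam Current

Decompose a direction as

$$s(u)=\frac{\dot m_1}{m_2}u+r(u),\qquad\text{so that}\qquad\int u\,r\,g\,du=0 .$$

With $R=\int r\,d(N-\nu)$, the score splits into orthogonal parts:

$$S=\frac{\dot m_1}{m_2}(V-\mathbb EV)+R.\tag{9}$$

The ideal TR information is therefore $\lambda\dot m_1^2/m_2+\lambda\int r^2g$. The second term is the gain from time resolution.

**Theorem 3.** *For every deterministic schedule, every linear detector, every $\sigma\ge0$, and every direction satisfying (2),*

$$\frac{\lambda\dot m_1^2}{m_2}\le\mathcal I_V\le\mathcal I_{Y,V}\le\frac{\lambda\dot m_1^2}{m_2}+C(D+1),$$

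*where $C$ depends only on $g$ and $s$.*

*Proof.* By (9), any observation $X$ that determines $V$ has

$$\mathcal I_X=\lambda\dot m_1^2/m_2+\|\mathbb E[R\mid X]\|^2 .$$

This gives the first two inequalities. For the third, it suffices to prove

$$|\mathbb E[f(Y)R]|\le C\sqrt D\,\|f(Y)\|\tag{10}$$

for all test functions and all detectors with $\Omega_0\succ0$. We can then apply (10) to $(Y,V)$ with a small added noise and let that noise vanish.

Write $\mathbb E[f(Y)R]$ using (3). Inside the expectation, split the time integral into bad and good times. These sets are independent of $N^\circ$.

*Bad times.* By (1) for $N^\circ$, their contribution is $\mathbb E[f(Y)R_{\rm bad}]$, where

$$R_{\rm bad}=\int\mathbf 1_{\rm bad}(t)\,\frac{rg}{g^\circ}(u)\,d(N^\circ-\nu^\circ).$$

By Lemma 2, $\|R_{\rm bad}\|^2\le2\int r^2g\,du\cdot\mathbb E\int_{\rm bad}d\Lambda\le CD$.

*Good times.* Apply (4) to the direction $r$ with $q=2$. The linear term vanishes. By (1) for $N^\circ$, the contribution is $\mathbb E\langle\nabla^2f(Y),\Xi\rangle$, where

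$$\Xi=\sum_{(t,u)\in N^\circ,\ t\ \rm good}\frac{\kappa_2}{g^\circ}(u)\,a(t)a(t)^\top .$$

Condition on $N^\circ$ and on the times of the Gaussian events. Then $\Xi$ is fixed, and $Y$ is a constant plus $G^{1/2}Z'$ with $Z'$ standard Gaussian. Put $M=G^{-1/2}\Xi\,G^{-1/2}$. Two integrations by parts turn $\langle\nabla^2f,\Xi\rangle$ into $f\cdot(Z'^\top MZ'-\operatorname{tr}M)$ under the expectation. The contribution is therefore at most $\sqrt2\,\|f(Y)\|\,\|M\|$ in absolute value.

The second moment formula for a Poisson sum gives

$$\gamma^2\|M\|^2=\Big(\int\kappa_2\Big)^2\,\mathbb E\iint_{\rm good}Q(t,t')^2\,d\Lambda\,d\Lambda+\int\frac{\kappa_2^2}{g^\circ}\cdot\mathbb E\int_{\rm good}Q(t,t)^2\,d\Lambda .$$

This is at most $CD$ by Lemmas 1 and 2, which proves (10). ∎

Retaining a fraction $\theta$ of the ideal gain thus requires

$$D+1\ge\theta\lambda\int r^2g\,du\Big/C .$$

This is the speed limit. A detector that supplies a bounded number of degrees of freedom per second can retain that fraction only up to a bounded current.

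The assumption $c_2>0$ is necessary. If $c_2=\sigma=0$, let $K=1$ and let $a$ take rationally independent values on many short intervals. The single number $Y$ then determines the SE count in every interval.

## V. SE Yield Estimation Under Heavy Pile-Up

We now identify the information that survives when many pulses overlap. Assume $\sigma>0$ and a deterministic schedule.

### A. Campbell Statistics

Define the filtered output and its covariance by

$$y(t)=\sqrt{m_2}\,a(t)^\top\Sigma^{-1}(Y-\mathbb EY),\qquad k(t,t')=m_2\,a(t)^\top\Sigma^{-1}a(t').$$

Also put

$$\delta=\sup_tk(t,t),\qquad H_p=\iint k(t,t')^p\,d\Lambda\,d\Lambda .$$

We have $D=\int k(t,t)\,d\Lambda$. When $k(t,t)$ is constant, $1/\delta$ is therefore the number of ions per degree of freedom. We use $1/\delta$ as the measure of pile-up in general.

Let $P_{p,t}$ be the monic Appell polynomial of degree $p$ for $y(t)$, defined by

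$$\sum_{p\ge0}P_{p,t}(x)\frac{z^p}{p!}=\frac{e^{zx}}{\mathbb Ee^{zy(t)}}.$$

For example, $P_{1,t}(x)=x$ and $P_{2,t}(x)=x^2-k(t,t)$. The *Campbell statistic* of order $p$ is

$$A_p=\int P_{p,t}(y(t))\,d\Lambda .$$

**Theorem 4.** *Let $p\ge1$, and let $s$ satisfy (2) with $\dot m_1=\dots=\dot m_{p-1}=0$. There are $\delta_0>0$ and $C<\infty$, depending only on $g$, $s$, and $p$, such that whenever*

$$\delta\log(e\rho)\le\delta_0,\tag{11}$$

*we have*

$$\Big\|\mathbb E[S\mid Y]-\frac{\dot m_p}{p!\,m_2^{p/2}}A_p\Big\|^2\le C\lambda\delta^p,\qquad\Big|\mathcal I_Y-\frac{\dot m_p^2}{p!\,m_2^p}H_p\Big|\le C\lambda\delta^p .\tag{12}$$

In Section VI, $H_p$ has order $\lambda\delta^{p-1}$, so the relative error is $O(\delta)$ when $\dot m_p\ne0$. There is no restriction on $K$, and the SNR may be exponentially large in the pile-up.

For the proof, rescale $U$ and $a$ so that $m_2=1$. Put

$$b_t=\Sigma^{-1/2}a(t),\qquad\Omega=\sigma^2\Sigma^{-1},\qquad\Psi_p=\int b_t^{\otimes p}\,d\Lambda .$$

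The whitened output is

$$\bar Y=\Sigma^{-1/2}(Y-\mathbb EY)=\int u\,b_t\,d(N-\nu)+\Omega^{1/2}Z .$$

Then $y(t)=b_t\cdot\bar Y$, $k(t,t')=b_t\cdot b_{t'}$, and

$$\int b_tb_t^\top d\Lambda+\Omega=I,\qquad|b_t|^2\le\delta,\qquad\Omega\succeq I/\rho .$$

The operator on $L^2(d\Lambda)$ with kernel $k^p$ has the same norm as $\int(b_tb_t^\top)^{\otimes p}d\Lambda$. That norm is at most $\delta^{p-1}$, because $b_tb_t^\top\preceq\delta I$. In particular,

$$H_p=|\Psi_p|^2\le\lambda\delta^{p-1}.\tag{13}$$

We take $\delta_0=\min\{1,\alpha/(8p+8)\}$.

### B. Moments of the Campbell Statistics

**Lemma 3.** *For $p\ge1$ and every direction, $\mathbb E[A_pS]=\dot m_pH_p$. If $\delta\le1$, then*

$$\big|\,\|A_p\|^2-p!\,H_p\big|\le C\lambda\delta^p .$$

*Proof.* The generating function gives $\mathbb EP_{p,t}(y(t)+x)=x^p$. The first claim follows from (3).

It also gives a formula for $\mathbb E[P_{p,t}(y(t))P_{p,t'}(y(t'))]$. Arrange $p$ copies of $y(t)$ and $p$ copies of $y(t')$ in two rows. The expectation is the sum, over partitions whose blocks all meet both rows, of the product of the joint cumulants of the blocks. A block with $i$ entries in the first row and $j$ in the second has cumulant $\chi_{11}=k(t,t')$ or

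$$\chi_{ij}(t,t')=m_{i+j}\int k(t,v)^ik(t',v)^j\,d\Lambda(v),\qquad i+j\ge3 .$$

The partitions with $p$ blocks are pairings, and they contribute $p!\,H_p$ after integration.

For the other partitions, we use

$$\sup|\chi_{ij}|\le C\delta^{i+j-1},\qquad\Big(\iint\chi_{ij}^2\,d\Lambda\,d\Lambda\Big)^{1/2}\le C\sqrt{\lambda/\delta}\;\delta^{i+j-1}.$$

The first bound follows from $|k|\le\delta$ and $\int k(t,v)^2d\Lambda(v)\le\delta$. For the second, multiply the operator norm of $k^i$ by the Hilbert–Schmidt norm $H_{2j}^{1/2}$ of $k^j$ and use (13). For $\chi_{11}$, use (13) directly.

If a partition has $l$ blocks with $2\le l\le p-1$, apply Cauchy–Schwarz to two blocks and the uniform bound to the rest. Its contribution is at most $C\lambda\delta^{2p-l-1}\le C\lambda\delta^p$. If it has one block and $p\ge2$, its contribution is

$$m_{2p}\int\Big(\int k(t,v)^p\,d\Lambda(t)\Big)^2d\Lambda(v)\le C\lambda\delta^{2p-2}\le C\lambda\delta^p .\qquad∎$$

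### C. Smoothing by Overlapping Pulses

The next lemma controls derivatives of a test function with no factor depending on $K$ or $\rho$. Its proof adapts the golfing scheme of Gross [18].

**Lemma 4.** *Assume (11), and let $1\le q\le p+1$. If $\Xi$ is a tensor of order $q$ that depends only on $N^\circ$, then for every test function,*

$$|\mathbb E\langle\nabla^qf(\bar Y),\Xi\rangle|\le C\,\|f(\bar Y)\|\,\|\Xi\| .$$

*Proof.* Split the Gaussian events and the electronic noise into $q$ independent, identically distributed parts. Each has event rate $\alpha'\Lambda$, with $\alpha'=\alpha/q$, and noise covariance $\Omega/q$. Let $X$ be the whitened output of one part, and put $\mathcal Pf(x)=\mathbb Ef(x+X)$. We claim that

$$|\nabla\mathcal Pf|^2\le C\,\mathcal P(f^2)\tag{14}$$

for bounded smooth $f$ with bounded derivatives. Applying (14) componentwise $q$ times gives $|\nabla^q\mathcal P^qf|^2\le C^q\,\mathcal P^q(f^2)$. The lemma then follows by conditioning on $N^\circ$ and using Cauchy–Schwarz.

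To prove (14), fix a unit vector $x_0$ and let $J=\lfloor\alpha'/(8\delta)\rfloor\ge1$. Assign the events of $X$ at random to stages $l=0,\dots,J$ with rates $\alpha_l\Lambda$, where $\alpha_0=\alpha'/2$ and $\alpha_l=\alpha'/(2J)$ for $l\ge1$. Define

$$M_l=\Omega+\frac1{\alpha_l}\sum_{j\in\text{stage }l}b_{T_j}b_{T_j}^\top,\qquad x_{l+1}=(I-M_l)x_l .$$

The matrix $M_l$ has mean $I$ and is independent of $x_l$. Hence

$$\|x_{l+1}\|^2=\frac1{\alpha_l}\,\mathbb E\int|b_t|^2(b_t\cdot x_l)^2\,d\Lambda\le\frac{\delta}{\alpha_l}\|x_l\|^2 .$$

Since $\delta/\alpha_0\le1/(4J)$ and $\delta/\alpha_l\le1/4$, we get $\|x_l\|^2\le4^{-l}/J$ for $l\ge1$.

Telescoping gives

$$x_0=\sum_j\theta_jb_{T_j}+\Omega^{1/2}v,\qquad v=\Omega^{1/2}\sum_{l=0}^Jx_l+\Omega^{-1/2}x_{J+1},$$

where $\theta_j=b_{T_j}\cdot x_l/\alpha_l$ for an event $j$ in stage $l$. These coefficients satisfy

$$\mathbb E\sum_j\theta_j^2\le\sum_{l=0}^J\frac{\|x_l\|^2}{\alpha_l}\le\frac3{\alpha'},\qquad\|v\|\le2+\sqrt\rho\,2^{-J-1}\le3 .$$

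The last step uses (11) and $J+1\ge\alpha'/(8\delta)$.

The coefficients depend only on event times and stage labels. They are therefore independent of the standardized heights $Z_j$ and the standardized noise $Z'$ in $X$. Gaussian integration by parts gives

$$x_0\cdot\nabla\mathcal Pf(x)=\mathbb E\Big[f(x+X)\Big(\gamma^{-1/2}\sum_j\theta_jZ_j+\sqrt q\;v\cdot Z'\Big)\Big].$$

By Cauchy–Schwarz, (14) holds with constant $3/(\alpha'\gamma)+9q$. ∎

### D. Proof of Theorem 4

Let $f$ be a test function with $\|f(\bar Y)\|\le1$, and put

$$\ell(f)=\langle\mathbb E\nabla^pf(\bar Y),\Psi_p\rangle .$$

We compare both $\mathbb E[fS]$ and $\mathbb E[fA_p]$ with $\ell(f)$.

*1) The score.* Apply (3), then (4) with $q=p+1$, then (1) for $N^\circ$. This gives

$$\mathbb E[f(\bar Y)S]=\frac{\dot m_p}{p!}\ell(f)+\mathbb E\langle\nabla^{p+1}f(\bar Y),\Xi\rangle,\qquad\Xi=\sum_{(t,u)\in N^\circ}\frac{\kappa_{p+1}}{g^\circ}(u)\,b_t^{\otimes(p+1)}.$$

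By Lemma 1 and (13), $\|\Xi\|^2\le C(H_{p+1}+\lambda\delta^{p+1})\le C\lambda\delta^p$. Lemma 4 yields

$$\Big|\mathbb E[f(\bar Y)S]-\frac{\dot m_p}{p!}\ell(f)\Big|\le C\sqrt{\lambda\delta^p}.\tag{15}$$

*2) A Wick power close to $A_p$.* Let $I_r$ be the multiple Wiener–Itô integral of order $r$ for $N$. We use two standard identities [13, Chs. 12 and 18]:

$$\mathbb E[I_r(\psi^{\otimes r})I_{r'}(\psi'^{\otimes r'})]=\mathbf 1\{r=r'\}\,r!\,\langle\psi,\psi'\rangle_\nu^r,\qquad\mathbb E[\Phi\,I_r(\psi^{\otimes r})]=\int\psi^{\otimes r}\,\mathbb E[\mathsf D^r\Phi]\,d\nu^r .$$

Here $\Phi$ is square integrable, and $\mathsf D^r$ is the iterated difference under the addition of $r$ events. Put $\psi_t(v,u)=u\,k(t,v)$ and

$$W_t=\sum_{r=0}^p\binom pr I_r(\psi_t^{\otimes r})\,\mathrm{He}_{p-r}(b_t\cdot\Omega^{1/2}Z),\qquad W=\int W_t\,d\Lambda .$$

The $\mathrm{He}_j$ are the monic Hermite polynomials for the variance of their argument.

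Since $\langle\psi_t,\psi_{t'}\rangle_\nu+b_t^\top\Omega b_{t'}=k(t,t')$, orthogonality gives $\mathbb E[W_tW_{t'}]=p!\,k(t,t')^p$. Thus $\|W\|^2=p!\,H_p$.

The second identity and Gaussian integration by parts give, for test functions and polynomials,

$$\mathbb E[f(\bar Y)W_t]=\mathbb E[\mathcal L_t^pf(\bar Y)],\tag{16}$$

where

$$\mathcal L_tf(x)=\int u\,k(t,v)\big[f(x+ub_v)-f(x)\big]\,d\nu(v,u)+\Omega b_t\cdot\nabla f(x).$$

The operator $\mathcal L_t$ maps a monic polynomial of degree $j$ in $b_{t'}\cdot x$ to a polynomial with leading term $j\,k(t,t')(b_{t'}\cdot x)^{j-1}$. Hence $\mathcal L_t^p$ maps $P_{p,t'}(b_{t'}\cdot x)$ to the constant $p!\,k(t,t')^p$, and $\mathbb E[A_pW]=p!\,H_p$. By Lemma 3,

$$\|A_p-W\|^2=\|A_p\|^2-p!\,H_p\le C\lambda\delta^p.\tag{17}$$

*3) The Wick power and $\ell(f)$.* Let $\varkappa$ be the kernel $\kappa_1$ for the direction $s(u)=u$. Then $\int\varkappa=m_2=1$. Define

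$$\Theta(v,u)=\frac{\varkappa}{g^\circ}(u)\,b_vb_v^\top .$$

By Lemma 1,

$$\int\Theta\,d\nu^\circ=I-\Omega,\qquad\int\Theta^2\,d\nu^\circ\preceq C\delta I.\tag{18}$$

By (4) with $q=1$,

$$\mathcal L_tf(x)=\int\Theta(v,u)b_t\cdot\nabla f(x+ub_v)\,d\nu^\circ(v,u)+\Omega b_t\cdot\nabla f(x).$$

Expand $\mathcal L_t^p$ in (16), integrate over $t$, and apply (1) for $N^\circ$. This gives

$$\mathbb E[f(\bar Y)W]=\sum_{E\subseteq\{1,\dots,p\}}\mathbb E\langle\nabla^pf(\bar Y),\Xi_E\rangle .$$

To form $\Xi_E$, apply $\Theta(x_i)$ to the $i$th index of $\Psi_p$ for $i\in E$, apply $\Omega$ to the other indices, and sum over distinct events $(x_i)_{i\in E}$ of $N^\circ$. By (18),

$$\sum_E\mathbb E\,\Xi_E=\big((I-\Omega)+\Omega\big)^{\otimes p}\Psi_p=\Psi_p .$$

A sum of a symmetric kernel $\Phi$ over distinct $r$-tuples of events has variance [13, Ch. 12]

$$\sum_{j=1}^rj!\binom rj^2\int\Big|\int\Phi\,d(\nu^\circ)^{r-j}\Big|^2d(\nu^\circ)^j .$$

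Apply this componentwise to the symmetrized kernel of $\Xi_E$. By convexity, it is enough to bound each permuted kernel separately. Each inner integration replaces a factor $\Theta$ by the contraction $I-\Omega$. Each outer integration costs a factor $C\delta$, by (18). Therefore

$$\|\Xi_E-\mathbb E\,\Xi_E\|^2\le C\delta|\Psi_p|^2\le C\lambda\delta^p .$$

Lemma 4 now gives

$$|\mathbb E[f(\bar Y)W]-\ell(f)|\le C\sqrt{\lambda\delta^p}.\tag{19}$$

*4) Combining the estimates.* Put $c=\dot m_p/p!$. By (15), (17), and (19),

$$|\mathbb E[f(\bar Y)(S-cA_p)]|\le C\sqrt{\lambda\delta^p}.$$

Since $A_p$ is a function of $Y$, taking the supremum over $f$ proves the first bound in (12). The second follows from Lemma 3 and the identity

$$\mathcal I_Y=\|\mathbb E[S\mid Y]-cA_p\|^2+2c\,\mathbb E[A_pS]-c^2\|A_p\|^2 .\qquad∎$$

### E. The Gain over Linear Estimation

When $\dot m_1\ne0$, the leading information is carried by the linear statistic $A_1$. The gain from time resolution is the next term.

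**Proposition 5.** *Let $s$ satisfy (2), assume (11) with $p=2$, and put $r_2=\dot m_2-\dot m_1m_3/m_2$. Then*

$$\left|\sqrt{\mathcal I_Y-\frac{\dot m_1^2}{m_2}H_1}-\frac{|r_2|}{m_2}\sqrt{\frac{H_2}2}\right|\le C\sqrt{\lambda\delta^2+\delta(\lambda-H_1)} .$$

*Proof.* Take $m_2=1$, and put $e_t=1-\Psi_1\cdot b_t$. The residual

$$\zeta=V-\mathbb EV-A_1=\int u\,e_t\,d(N-\nu)-\Psi_1\cdot\Omega^{1/2}Z$$

is uncorrelated with $\bar Y$ and has variance $\lambda-H_1$. In particular, $\int e_t^2\,d\Lambda\le\lambda-H_1$.

The score $R$ in (9) is also uncorrelated with $A_1$. Hence

$$\mathcal I_Y=\dot m_1^2H_1+\|\mathbb E[R+\dot m_1\zeta\mid Y]\|^2 .$$

Since $\int u^2rg=r_2$, Theorem 4 gives $\|\mathbb E[R\mid Y]\|^2=r_2^2H_2/2+O(\lambda\delta^2)$.

As in Step 3 above, $\mathbb E[f(\bar Y)\zeta]=\mathbb E[\nabla f(\bar Y)\cdot\Xi]$, where

$$\Xi=\sum_{(t,u)\in N^\circ}\frac{\varkappa}{g^\circ}(u)\,e_tb_t-\Omega\Psi_1 .$$

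The mean of $\Xi$ is $\Psi_1-(I-\Omega)\Psi_1-\Omega\Psi_1=0$, so $\|\Xi\|^2\le C\delta(\lambda-H_1)$. By Lemma 4, $\|\mathbb E[\zeta\mid Y]\|^2\le C\delta(\lambda-H_1)$. The triangle inequality finishes the proof. ∎

## VI. SE Yield Estimation from Gaussian Pulses

### A. Waveform Model

The pulses measured in [1] are approximately Gaussian in shape. Let $h(t)$ be proportional to $e^{-t^2/(2\tau^2)}$, and let $\Lambda$ be constant. We observe the whole waveform $\sum_iU_ih(t-T_i)$ on $[0,T]$, in white noise of spectral density $\sigma^2>0$. To remove end effects, we periodize $h$ with period $T$.

The results of Section V apply to any symmetric finite set of Fourier coefficients. As the set grows, the scores converge in $L^2$ by martingale convergence. The quantities $\delta$ and $H_p$ converge, and so does $A_p$ in $L^2$. Those results therefore hold for the whole waveform.

Define

$$w(f)=\frac{\Lambda m_2|\hat h(f)|^2}{\Lambda m_2|\hat h(f)|^2+\sigma^2},\qquad w_l=w(l/T).$$

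Diagonalizing $\Sigma$ gives $k(t,t')=\lambda^{-1}\sum_lw_le^{2\pi il(t-t')/T}$. Consequently,

$$D=\sum_lw_l,\qquad\delta=\frac D\lambda,\qquad H_p=\lambda^{2-p}\sum_{l_1+\dots+l_p=0}w_{l_1}\cdots w_{l_p}.$$

Here $\rho=1+\Lambda m_2\hat h(0)^2/\sigma^2$. Define the two-sided bandwidth and the number of ions per degree of freedom by

$$B=\frac{\sqrt{\log\rho}}{\pi\tau},\qquad n=\frac\Lambda B .$$

Fix the instrument and let $\Lambda\to\infty$. All limits below are uniform in $T\ge\tau$.

We have $w(Bx)=[1+\rho^{4x^2}/(\rho-1)]^{-1}$. Hence the sequence $w_l$ differs from the indicator of $|l|\le BT/2$ by $o(BT)$ in $\ell^1$. It follows that

$$D\sim BT,\qquad\delta\sim1/n,\qquad H_p\sim\beta_p\,\lambda\,n^{1-p}.\tag{20}$$

The constant $\beta_p$ is the density at zero of a sum of $p$ independent uniform variables on $[-\frac12,\frac12]$. Thus $\beta_1=\beta_2=1$, $\beta_3=3/4$, and $\beta_4=2/3$. Condition (11) holds for all large $\Lambda$.

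### B. Cramér–Rao Bounds

Write $\epsilon=c_2/c_1^2$ and $F=\eta+1+\epsilon$. By an unknown *gain* we mean an unknown $c_1$ with $\epsilon$ known.

**Corollary 6.** *In the model of Section VI-A, the following hold as $\Lambda\to\infty$, uniformly in $T\ge\tau$.*

*(i) If only $\eta$ is unknown, then*

$$\mathcal I_Y=\frac{\lambda+(N_*+o(1))\,BT}{\eta F},\qquad N_*=\frac{(\eta^2-\epsilon+\epsilon^2)^2}{2\eta F^3}.$$

*(ii) With the further unknowns listed below, the Cramér–Rao bound for $\eta$ is $(1+o(1))\,v_*\,n^{p-1}/\lambda$, provided the denominator of $v_*$ is nonzero. A locally unbiased estimator that is affine in $A_1,\dots,A_p$ attains this bound asymptotically.*

| Further unknowns | $p$ | $v_*$ |
|---|---|---|
| current | 2 | $2F^2$ |
| gain | 2 | $2\eta^2F^2/(1+\epsilon)^2$ |
| current and gain | 3 | $8\eta F^5/\big(1+3\epsilon^2-(1+\epsilon)\eta\big)^2$ |
| $c_1$ and $c_2$, at $\epsilon\ne1/3$ | 3 | $8\eta^3F^3/(1-3\epsilon)^2$ |
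| $c_1$ and $c_2$, at $\epsilon=1/3$ | 4 | $81\eta^4F^4$ |

*(iii) Suppose the single-SE response density is Gaussian but is treated as completely unknown. Then the efficient FI about $\eta$ is $O(T\Lambda^{-j})$ for every $j$, even if the current is known.*

*Proof.* Choose units with $c_1=1$. Then

$$m_1=\eta,\qquad m_2=\eta F,\qquad m_3=\eta\big(\eta^2+3(1+\epsilon)\eta+1+3\epsilon\big).$$

(i) In the direction of $\eta$, we have $\dot m_1=1$ and $r_2=(\eta^2-\epsilon+\epsilon^2)/F$. Also $\lambda-H_1=\lambda/\rho=O(T)=o(BT)$. Apply Proposition 5 and (20).

(ii) Suppose there are $d$ further unknowns. In each row, their Jacobian on $(m_1,\dots,m_d)$ is nonsingular. We can therefore choose nuisance directions $s_1,\dots,s_d$ with $\dot m_j(s_q)=\mathbf 1\{j=q\}$ for $j\le d$. There is also a unique direction $s$ with $\dot\eta=1$ and $\dot m_1=\dots=\dot m_d=0$. Let $p>d$ be its first order with $\dot m_p\ne0$.

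By Theorem 4 and (20), the normalized waveform scores of $s_1,\dots,s_d,s$ are within $o(1)$ in $L^2$ of the normalized statistics $A_1,\dots,A_d,\pm A_p$. By Lemma 3, each $A_q$ with $q\le d$ is uncorrelated with all of these scores except that of $s_q$. The correlation matrix of the scores therefore tends to the identity. The Cramér–Rao bound is thus asymptotic to the inverse FI in direction $s$, which is

$$(1+o(1))\,\frac{p!\,m_2^p}{\beta_p\,\dot m_p^2}\cdot\frac{n^{p-1}}\lambda .$$

The matrix of correlations between these statistics and these scores also tends to the identity. Inverting it gives the locally unbiased estimator.

It remains to compute $\dot m_p$.

- *Current.* Its logarithmic derivative is $-1/\eta$, which gives $\dot m_2=\eta$.
- *Gain.* Its logarithmic derivative is $-1/\eta$, which gives $\dot m_2=-(1+\epsilon)$.
- *Current and gain.* Their logarithmic derivatives are $1/F-1/\eta$ and $-1/F$. This gives $\dot m_3=\eta\big(1+3\epsilon^2-(1+\epsilon)\eta\big)/F$.
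- *$c_1$ and $c_2$.* The first two cumulants of the voltage from one ion, $k_1=\eta c_1$ and $k_2=\eta(c_1^2+c_2)$, are held fixed. The next two are $3k_1k_2/\eta-2k_1^3/\eta^2$ and $3k_2^2/\eta-2k_1^4/\eta^3$. Hence $\dot m_3=1-3\epsilon$. When this vanishes, $\dot m_4=6-3(1+\epsilon)^2=2/3$.

(iii) Fix $p$. Choose a bounded function $\omega$ such that

$$\int\omega\,\phi_1=0,\qquad\int u^q\omega\,\phi_1=-\frac1\eta\int u^q\phi_1\quad(1\le q<p).$$

A polynomial of degree less than $p$, restricted to $[0,1]$, will do, because the corresponding Gram matrix is nonsingular.

Consider the submodel with yield $\eta+\theta$ and single-SE density $(1+\theta\omega)\phi_1$. Its direction satisfies $|s|g\le C\sum_jjp_j\phi_j$, so (2) holds. The $q$th cumulant of the voltage from one ion is the yield times the $q$th moment of the single-SE response. These cumulants are stationary at $\theta=0$ for $q<p$, so $\dot m_1=\dots=\dot m_{p-1}=0$.

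By Theorem 4 and (13), the FI in this submodel is

$$O(\lambda\delta^{p-1})=O(TB^{p-1}\Lambda^{2-p}).$$

The efficient FI is no larger. Since $B=O(\sqrt{\log\Lambda})$ and $p$ is arbitrary, the claim follows. ∎

### C. Interpretation

Part (i) says that at high current, optimal processing of the whole waveform is worth $N_*$ extra ions per degree of freedom. For the values $\eta=2.75$ and $\sqrt\epsilon=0.6$ used in [4], $N_*\approx0.14$. A pulse with a 160 ns full width at half maximum and an assumed $\rho=10^4$ give $B\approx14$ per microsecond. At 10 pA, or 62 ions per microsecond, the leading term is then a gain of about 3%. The FI ratio reported in [4] for separated pulses is about 2.1. This example is only indicative, since its current is below the range certified by our unoptimized constants.

Part (ii) concerns estimating the yield and calibrating the instrument from the same record. For a fixed dwell time, the bound is proportional to $\Lambda^{p-2}/B^{p-1}$. With an unknown current or gain, it improves only as $1/\sqrt{\log\Lambda}$. With two unknown calibration parameters, it eventually worsens as the current rises. The response measured in [4] has $\epsilon\approx0.35$, close to the degenerate value $1/3$. These results support calibrating at low current, as is done in [1].

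## VII. Conclusion

For a Poisson beam with a preset schedule and PPG pulse heights, the benefit of time resolution through a linear detector is at most a constant times $D+1$. This holds for error exponents and for FI, at every dose and noise level. Under heavy pile-up, and with an SNR at most exponential in the pile-up, the leading information is carried by Campbell statistics.

Several questions remain. We have proved the feedback bound only for detection, and we do not know whether its logarithms are needed. Our constants are not optimized, and the exact FI at intermediate currents is not determined here.

The results also indicate where a larger gain must come from. For Gaussian pulses, reducing electronic noise raises the usable bandwidth only as the square root of the log-SNR. Substantial dose savings at high current require more degrees of freedom per second or a departure from the model, such as a sub-Poisson source or nonlinear event counting ahead of the bandwidth limit.
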